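# Internal Adequacy in Contextual Type Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The type theory Cocon supports recursive functions on higher-order abstract syntax (HOAS) and theorems about such functions. It inherits substitution from the logical framework LF but cannot quantify over substitutions, so it is unclear whether it can prove how its functions interact with substitution. We study this question for Cocon with the standard type formers, uniqueness of identity proofs, and recursors for the contexts, variables and terms of a context schema.

Call a schema *Skolemized* if it also admits the universal closure of each of its declaration patterns. Every LF signature has such schemas, and Cocon's original schema is one. For them we show that Cocon proves its own adequacy: contextual objects over the schema correspond bijectively to first-order canonical forms, and built-in substitution is hereditary substitution. Hence first-class substitutions are definable, and every elementary statement about these objects is provably equivalent to its first-order counterpart. The condition on schemas cannot be dropped. If all LF contexts consist only of hypotheses, Cocon cannot prove that weakening preserves the size of a natural deduction derivation.

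## 1 Introduction

A logical framework represents the binders of an object language by its own functions. Natural deduction for implication, for instance, is the following signature $\Sigma_{\mathsf{nd}}$ in LF [5].

```
nat : type.   zero : nat.        suc : nat -> nat.
o   : type.   atom : nat -> o.   imp : o -> o -> o.
pf  : o -> type.
impi : {A:o} {B:o} (pf A -> pf B) -> pf (imp A B).
impe : {A:o} {B:o} pf (imp A B) -> pf A -> pf B.
```

Hypotheses are LF variables, so weakening and substitution of derivations come from LF. An *adequacy theorem*, proved outside the framework, guarantees that these are the intended operations.

Pientka, Abel, Ferreira, Thibodeau and Zucchini [15, 16] placed LF inside a Martin-Löf type theory called Cocon. Its type $\lceil\Psi\vdash A\rceil$ contains the LF objects of type $A$ in context $\Psi$. One can define functions on these objects by recursion, and types can mention those functions. This raises a question that external adequacy does not answer: can Cocon itself prove that the inherited operations are the intended ones?

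### 1.1 Built-in Substitution under Binders

Define the size of a derivation by recursion, and try to prove that weakening from $\psi$ to $\psi,u$ preserves it. The case for `impi` needs the same statement for the substitution from $\psi,x$ to $\psi,u,x$. That statement in turn needs the substitution from $\psi,x,y$ to $\psi,u,x,y$, and so on.

Each of these substitutions can be written in Cocon. However, the grammar has no type of substitutions, and a context variable may only stand at the beginning of a context. The usual induction hypothesis, which covers all of them at once, cannot be written.

The difficulty is visible in the appendix of [15], which shows that a translation commutes with substitution. Under a binder, that proof recurses on a subterm with two variables exchanged, so it is not an instance of Cocon's recursor. Induction on size would repair it, provided one knew that exchange preserves size. With dependent types the exchange need not even be well typed.

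### 1.2 What Cocon Knows about LF

The answer depends on the schema. We write $\mathrm{Cocon}(\Sigma,S)$ for the theory of Section 2, in which all LF contexts belong to the schema $S$. The theory includes identity types with unique proofs and recursors for $S$.

**Theorem A.** *Let $\Sigma$ be any LF signature and $S$ a Skolemized schema. Then $\mathrm{Cocon}(\Sigma,S)$ proves that quotation is a bijection from contextual objects to well-typed first-order canonical forms. For every built-in substitution, it proves that quotation turns that substitution into hereditary substitution.*

**Theorem B.** *Let $S_{\mathsf{hyp}}$ be the schema of hypotheses $u:\mathsf{pf}\,A$. Then $\mathrm{Cocon}(\Sigma_{\mathsf{nd}},S_{\mathsf{hyp}})$ does not prove that weakening a closed derivation by one hypothesis preserves its size.*

To Skolemize $S_{\mathsf{hyp}}$, one admits the declarations $A:\mathsf o$ and $k:\Pi A{:}\mathsf o.\,\mathsf{pf}\,A$. Thus the weakening lemma becomes provable once one may recurse in contexts where every formula has a proof, although its statement mentions no such context.

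The original Cocon also permits boxes over contexts outside the schema, without recursion on them. Theorem A remains true for the objects over $S$ when these boxes are added. We do not know whether Theorem B does.

### 1.3 Outline of the Technical Development

Section 2 defines the theory, and Section 3 defines quotation. Section 4 contains the main argument. To pass under a binder, we replace the bound variable by a Skolem term, in two different ways. Both replacements shorten the context, and together they lose no information. This stops the regress above after one step. Section 5 derives adequacy and its consequences. Section 6 builds, for each purported proof of the weakening lemma, a model that validates the proof's rules and refutes its conclusion.

**Summary of Contributions.**

- We prove internal adequacy for Skolemized schemas over arbitrary dependent and higher-order LF signatures (Theorems 4.5 and 5.2).
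- For these schemas we deduce that elementary theorems about first-order syntax transfer to HOAS, and that first-class substitutions are definable (Corollaries 5.3 and 5.4).
- We show that size-preserving weakening for natural deduction is unprovable when all contexts consist of hypotheses (Theorem 6.4).

## 2 Cocon over a Schema

### 2.1 Syntax

**LF with embedded computations.** Fix a finite LF signature $\Sigma$. The LF layer follows [15]. Terms carry type annotations, which we omit.

$$
\begin{aligned}
\Psi,\Phi &::= \cdot \mid \psi \mid \Psi,x{:}A\\
M,N &::= x \mid c\,\vec M \mid \lambda x.M \mid M\,N \mid \lfloor t\rfloor_\sigma\\
\sigma &::= \cdot \mid \mathsf{wk}_\Psi \mid \sigma,M
\end{aligned}
$$

We write $\sigma:\Psi\to\Phi$ when $\sigma$ replaces the variables of $\Psi$ by terms over $\Phi$. The substitution $\cdot$ has empty domain, and $\mathsf{wk}_\Psi$ includes $\Psi$ in an extension of $\Psi$. If that extension is $\Psi$ itself, we write $\mathsf{id}$. The *width* of a context is the number of its explicit declarations.

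An LF term $M:A$ over $\Psi$ gives a *box* $\lceil\Psi\vdash M\rceil:\lceil\Psi\vdash A\rceil$. A computation $t$ of that type gives an LF term $\lfloor t\rfloor_\sigma:[\sigma]A$. The type $\lceil\Psi\vdash_\# A\rceil$ contains the boxes of *variables*. These are LF variables and terms $\lfloor v\rfloor_{\mathsf{wk}}$ with $v$ of such a type. The equations are $\beta$, $\eta$, and

$$
\lfloor\lceil\Psi\vdash M\rceil\rfloor_\sigma\equiv[\sigma]M,\qquad
\lceil\Psi\vdash\lfloor t\rfloor_{\mathsf{id}}\rceil\equiv t,\qquad
\mathsf{wk}_\cdot\equiv\cdot,\qquad
\mathsf{wk}_{\Psi,x}\equiv\mathsf{wk}_\Psi,x .
$$

We abbreviate $\lceil\Phi\vdash\lfloor t\rfloor_\sigma\rceil$ to $t[\sigma]$, so that $t[\sigma][\tau]\equiv t[[\tau]\sigma]$. We leave out boxes and identity unboxings where they are evident. The *lift* of $\sigma$ is

$$\sigma^+=(\sigma,z):(\Psi,z{:}C)\to(\Phi,z{:}[\sigma]C),$$

and $\sigma^{+l}$ denotes an $l$-fold lift.

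**Schemas.** An LF expression is *pure* if it contains no computations. The *skeleton* of an LF type is the simple type obtained by erasing its indices.

**Definition 2.1 (Schema).** A schema $S$ is a finite list of *patterns* $\Xi_j\vdash C_j$, where $C_j$ is a pure type over a pure context $\Xi_j$ of parameters. The instances $C_j[\vec N]$ are the *declaration types*. An *$S$-context* is a context whose declarations have such types. An *$S$-type* has the form $\Pi\vec z{:}\vec C.P$, where the $\vec C$ are declaration types and $P$ is atomic. We require:

1. No type is an instance of the patterns in two different ways.
2. Each $C_j$, each type in $\Xi_j$, and each argument type of a constant or type family is an $S$-type.

Condition 1 makes the recursors unambiguous. Condition 2 ensures that passing under a binder stays within the schema.

In $\mathrm{Cocon}(\Sigma,S)$, all LF contexts are $S$-contexts, all LF terms have $S$-types, and constants are fully applied. By $\beta$ and $\eta$, the types $\lceil\Psi\vdash\Pi\vec z{:}\vec C.P\rceil$ and $\lceil\Psi,\vec z{:}\vec C\vdash P\rceil$ are definitionally isomorphic. We identify them. The action of $\sigma$ on the first is then the action of its lift on the second.

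**Computations.** The computation layer has dependent functions and pairs, finite sums, natural numbers, universes, and identity types with uniqueness of identity proofs (UIP). Functions may abstract over context variables $\psi:S$.

### 2.2 Recursors

We package variables and atomic terms with their types. Below, $\lceil\Psi\vdash\Xi\rceil$ abbreviates a dependent tuple of boxes, and $\Theta_a$ lists the indices of the family $a$.

$$
\begin{aligned}
\mathsf{Var}(\Psi)&=\textstyle\sum_j\ \sum_{\vec p:\lceil\Psi\vdash\Xi_j\rceil}\lceil\Psi\vdash_\# C_j[\vec p]\rceil,\\
\mathsf{Tm}(\Psi)&=\textstyle\sum_a\ \sum_{\vec i:\lceil\Psi\vdash\Theta_a\rceil}\lceil\Psi\vdash a\,\vec i\,\rceil .
\end{aligned}
$$

There are three dependent recursors. Their motives may lie in any universe, and each branch has the evident computation rule.

- **Contexts.** The motive depends on $\psi:S$. There are branches for $\cdot$ and for each $\psi,x{:}C_j[\vec p]$, the latter with a recursive result for $\psi$.
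- **Variables.** The motive depends on $\psi$ and $v:\mathsf{Var}(\psi)$. In each context $\psi,x{:}C_j[\vec p]$ there is a branch for $x$. There is also a branch for $v[\mathsf{wk}]$, with a recursive result for $v$.
- **Terms.** The motive depends on $\psi$ and $m:\mathsf{Tm}(\psi)$. There is a branch for $h\,t_1\cdots t_n$ for each constant $h$, and one for a variable $h$ of each pattern. It has a recursive result for each $t_i$, in $\psi$ extended by the binders of $t_i$.

Let $L$ be the largest number of binders of an argument in these finitely many branches.

The recursors on variables and terms generalize those of [15], in the manner of [14]. Recursion on contexts appears in [16]. The variable branch of the term recursor computes on all variables, including $\lfloor v\rfloor_{\mathsf{wk}}$, as the appendix of [15] assumes.

### 2.3 Skolemized Schemas

**Definition 2.2.** A schema is *Skolemized* if each closed type $K_j=\Pi\Xi_j.C_j$ is a declaration type.

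A schema without parameters is Skolemized, because then $K_j=C_j$. This covers the schema of $\mathsf{tm}$-declarations in [15].

**Lemma 2.3 (Existence of Skolemized Schemas).** *For every signature and every finite set of skeletons, there is a Skolemized schema in which all types with these skeletons are declaration types.*

*Proof.* Every skeleton $\alpha$ has a most general pattern $\Xi_\alpha\vdash C_\alpha$. At each index position it has a new parameter, applied to all $\Pi$-bound variables in scope. Every type with skeleton $\alpha$ is an instance of this pattern in exactly one way.

We first find a finite set of skeletons that is closed under taking domains and parameters. Consider pairs $(\Delta;\alpha)$, where $\Delta$ is a list of skeletons. Let $\alpha=\alpha_1\to\dots\to\alpha_n\to a$, and let $\iota_1,\dots,\iota_m$ be the skeletons of the indices of $a$. The *successors* of $(\Delta;\alpha)$ are

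$$(\Delta,\alpha_1,\dots,\alpha_{i-1};\ \alpha_i)\qquad\text{and}\qquad(\Delta,\alpha_1,\dots,\alpha_n;\ \iota_l).$$

A kind mentions only earlier families. Hence each step lexicographically decreases the pair consisting of the latest family in $\alpha$ and the size of $\alpha$.

Start from the pairs $(\cdot;\alpha)$, where $\alpha$ is a given skeleton or the skeleton of an argument type in $\Sigma$. Only finitely many pairs are reachable. Let $\mathcal A$ contain $\Delta'\to\alpha$ whenever $(\Delta;\alpha)$ is reachable and $\Delta'$ is a suffix of $\Delta$.

If $(\Delta_0,\delta,\Delta_1;\alpha)$ is reachable, then so is $(\Delta_0;\delta)$. Therefore $\mathcal A$ is closed under domains. Moreover, each index position of a member of $\mathcal A$ corresponds to a reachable pair $(\Delta;\iota)$, and its scope is a suffix of $\Delta$. So $\mathcal A$ contains the skeleton of the parameter at that position.

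Take the patterns $\Xi_\alpha\vdash C_\alpha$ for $\alpha\in\mathcal A$. Add, without repetitions and without parameters, those types $\Pi\Xi_\alpha.C_\alpha$ whose skeleton is outside $\mathcal A$. Their domains have skeletons in $\mathcal A$, and each is its own universal closure. Definitions 2.1 and 2.2 are therefore satisfied. ∎

## 3 Elementary Properties of Quotation

In Sections 3–5 we reason inside Cocon. The exception is quantification over *expressions*, such as "for every $\sigma$" or "for every number $l$ of lifts". This quantification is external, and the inhabitant may depend on the expression. Each internal induction uses only finitely many instances of such statements. For fixed $l$, "for all extensions by $l$ declarations" is internal, since it is a finite conjunction over sequences of patterns.

### 3.1 Codes

A *code* is a simply typed, $\beta$-normal, $\eta$-long term $\lambda\vec z.h\,\vec X$ over the skeletons of $\Sigma$, represented as a number. Officially codes use de Bruijn indices. We write them with names, so the injective reindexings for weakening and exchange are invisible. A substitution $s$ of codes also denotes its own lifts.

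We use the following facts about canonical LF [6, 19].

- Hereditary substitution $X[s]$ is total and associative. Its identities consist of $\eta$-expanded variables. We write $X\cdot\vec Y$ for the resulting normalizing application.
- Dependent typing $G\vdash X\Leftarrow A$ has one rule. Suppose $h:\Pi\vec x{:}\vec A.P$ is declared in $\Sigma$ or in $G,\vec z{:}\vec C$, and $G,\vec z{:}\vec C\vdash X_i\Leftarrow A_i[X_1,\dots,X_{i-1}]$ for all $i$. Then $G\vdash\lambda\vec z.h\,\vec X\Leftarrow\Pi\vec z{:}\vec C.P[\vec X]$.
- Well-typed substitutions preserve dependent typing.

Their proofs are inductions on finite syntax with arithmetical induction formulas. They are thus available in the computation layer without using boxes.

We compare codes *to depth $d$*. The relation $X=_0Y$ always holds. We have $\lambda\vec z.h\,\vec X=_{d+1}\lambda\vec z.h'\,\vec Y$ when $h=h'$ and $X_i=_dY_i$ for all $i$. Codes that agree to every depth are equal, and we write $=_\infty$ for equality.

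A substitution of codes is *rigid* if it sends each variable $z$ to the $\eta$-expansion of some $k\,\vec P$, where $k$ is a variable. It then acts by replacing $z\,\vec X$ with $k\,\vec P\,\vec X$. This does not change the depth of existing nodes, so rigid substitutions preserve $=_d$.

**Lemma 3.1 (Separation).** *Let $k^0,k^1,z$ be distinct variables, and let $\vec P,\vec Q$ be lists of codes of the same length in which $z$ does not occur. For $d\le\infty$, if*

$$X[k^b\vec P/z]\ =_d\ Y[k^b\vec Q/z]\qquad\text{for both } b=0,1,$$

*then $X=_dY$.*

*Proof.* It suffices to treat finite $d$, by induction. Under the two substitutions, the head $z$ becomes the pair $(k^0,k^1)$, while any other head $h$ becomes $(h,h)$. This assignment is injective, so $X$ and $Y$ have the same head when $d>0$. If that head is $z$, discard the inserted arguments $\vec P$ and $\vec Q$. The induction hypothesis applies to the remaining arguments. ∎

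No relation between $\vec P$ and $\vec Q$ is assumed. This is what will allow dependent types.

### 3.2 Case Analysis and Quotation

**Lemma 3.2 (Case Analysis).**

1. *Every $m:\mathsf{Tm}(\psi)$ equals some $h\,\vec t$.*
2. *$\mathsf{Var}(\cdot)$ is empty. Every $v:\mathsf{Var}(\psi,x{:}C)$ equals $x$ or equals $v'[\mathsf{wk}]$ for some $v':\mathsf{Var}(\psi)$.*

*Proof.* For (1), use the statement as the motive of the term recursor. Every branch holds by reflexivity.

For (2), define a predicate on $\mathsf{Var}(\phi)$ by the context recursor. It is false at $\cdot$, and it is the stated disjunction at $\psi,x{:}C$. Each branch of the variable recursor proves this predicate by reflexivity. ∎

Quotation $q$ is defined by the recursors. For a variable, $q\,v$ is its position in the context. For terms,

$$q(h\,t_1\cdots t_n)=(q\,h)\,(q\,t_1)\cdots(q\,t_n),$$

where $q\,c=c$, and the code of a box of function type binds the additional variables. For a type, $qA$ quotes its index arguments. For a context, $q\Psi$ quotes its declarations. Induction on variables and terms shows that $q\,t$ is simply typed over the skeleton of its context.

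Write a substitution as $\sigma=(\rho,N_1,\dots,N_k)$, where $\rho$ is $\cdot$ or $\mathsf{wk}$. Its code $q\sigma$ fixes the variables in the domain of $\rho$ and sends the others to $qN_1,\dots,qN_k$.

**Definition 3.3 (Tracking).** For $\sigma:\Psi\to\Phi$ and a substitution $s$ of codes, $\sigma\Vdash_d s$ is the Cocon type

$$(m:\mathsf{Tm}(\Psi))\Rightarrow q(m[\sigma])=_d(q\,m)[s].$$

We write $\sigma\Vdash s$ when $d=\infty$.

## 4 Correctness of Built-in Substitution

Throughout this section $S$ is Skolemized.

A *stock* in $\Psi$ consists of two variables $k_j^0,k_j^1$ of type $K_j$, at different positions, for each $j$. Extensions of $\Psi$ inherit its stock. We write $\kappa$ for a block of fresh declarations that form a stock. A substitution between stocked contexts *keeps the stock* if it sends each member of one stock to the corresponding member of the other. We use the same phrase for substitutions of codes.

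Let $\Psi$ be stocked, and let $z:C_j[\vec p]$ be a declaration over it. The two *collapses* of $z$, and their codes, are

$$c^b=(\mathsf{id},\,k_j^b\,\vec p):(\Psi,z)\to\Psi,\qquad \hat c^{\,b}=[k_j^b\,(q\vec p)/z].$$

They keep the stock, and $\hat c^{\,b}$ is rigid. If $\sigma:\Psi\to\Phi$ keeps the stock, then

$$m[\sigma^+][c^b]\ \equiv\ m[c^b][\sigma]. \tag{1}$$

Indeed, both sides are $m[\sigma,k_j^b\,\vec p[\sigma]]$. The collapse on the left is taken over $\Phi$.

Let $\mathsf{Col}(d)$ state that $c^b\Vdash_d\hat c^{\,b}$ for all $\psi$, all stocks in $\psi$, and all $j,\vec p,b$. This is a single Cocon type depending on $d$.

**Lemma 4.1 (Lifting).** *Suppose $\sigma$ and $s$ keep the stock, and either $s$ is rigid or $d=\infty$. Then $\mathsf{Col}(d)$ and $\sigma\Vdash_d s$ imply $\sigma^{+l}\Vdash_d s$, for every $l$.*

*Proof.* Lifts keep the inherited stock, so it suffices to treat $l=1$. Let $m:\mathsf{Tm}(\Psi,z{:}C_j[\vec p])$. For $b=0,1$,

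$$
\begin{aligned}
q(m[\sigma^+])\,[k_j^b\,q(\vec p[\sigma])/z]
&=_d q(m[\sigma^+][c^b]) &&\text{by }\mathsf{Col}(d)\\
&= q(m[c^b][\sigma]) &&\text{by (1)}\\
&=_d q(m[c^b])[s] &&\text{by }\sigma\Vdash_d s\\
&=_d (q\,m)[\hat c^{\,b}][s] &&\text{by }\mathsf{Col}(d)\text{, as $s$ preserves}=_d\\
&= (q\,m)[s]\,[k_j^b\,(q\vec p)[s]/z] &&\text{as $s$ keeps the stock.}
\end{aligned}
$$

Separation (Lemma 3.1) gives $q(m[\sigma^+])=_d(q\,m)[s]$. ∎

A *renaming* is a substitution whose explicit entries are LF variables. Its code is the corresponding map of variables.

**Lemma 4.2 (One More Level).** *Let $\sigma$ be a renaming or a collapse, with code $s$. If $\sigma^{+l}\Vdash_d s$ for all extensions by $l\le L$ declarations, then $\sigma\Vdash_{d+1}s$.*

*Proof.* By Lemma 3.2 we may assume $m=h\,\vec t$. Then $m[\sigma]\equiv([\sigma]h)\,\vec t[\sigma]$. The hypothesis gives $q(t_i[\sigma])=_d(q\,t_i)[s]$ for all $i$. It remains to inspect the head. If it is a variable, apply Lemma 3.2(2) once for each explicit entry of $\sigma$.

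*Case.* $h$ is a constant. Both codes have head $h$.

*Case.* $h$ comes from the domain of the initial weakening, or is sent to a variable by a renaming. Then $[\sigma]h$ is a variable. The computation rules of the variable recursor show that its position is $s(q\,h)$.

*Case.* $h$ is the collapsed variable. Then $m[\sigma]\equiv k_j^b\,\vec p\ \vec t[\sigma]$. Both codes have head $k_j^b$ and initial arguments $q\vec p$. ∎

**Lemma 4.3 (Correctness of Collapses).** *$\mathsf{Col}(\infty)$ holds.*

*Proof.* We prove $\mathsf{Col}(d)$ by internal induction on $d$. The case $d=0$ is trivial. Assume $\mathsf{Col}(d)$. A collapse keeps the stock and has a rigid code, so Lemma 4.1 applies to the collapse itself. Use it for $l\le L$, and then apply Lemma 4.2. ∎

**Lemma 4.4 (Correctness of Renamings).** *Every renaming is tracked by its code.*

*Proof.* There are three steps.

*Renamings that keep a stock.* Use induction on the depth. Lemmas 4.3 and 4.1 supply the hypothesis of Lemma 4.2.

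*The weakening $w:\psi\to(\psi,\kappa)$.* We show by induction on $d$ that $w$ is tracked to depth $d$ for all $\psi$. For $m$ over $\psi,\vec z$ we have

$$m[w^{+l}]\equiv m[w][e].$$

On the right, $w$ is taken at the context $\psi,\vec z$, and $e:(\psi,\vec z,\kappa)\to(\psi,\kappa,\vec z)$ is the exchange. It is well typed because the types in $\kappa$ are closed. It keeps the stock $\kappa$, so it is tracked by the first step. With the induction hypothesis, $w^{+l}$ is tracked to depth $d$. Lemma 4.2 completes the induction.

*An arbitrary renaming $\sigma$ with code $s$.* Its lift $\sigma^{+\kappa}$ over the block $\kappa$ keeps that stock. By the first two steps,

$$q(m[\sigma])=q(m[\sigma][w])=q(m[w][\sigma^{+\kappa}])=q(m[w])[s]=(q\,m)[s].\qquad∎$$

A general substitution can move a subterm towards the root, so induction on depth no longer works. Induction on size also fails at first, because a collapse inserts the parameters $\vec p$. We therefore use a size that ignores those parameters.

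**Theorem 4.5 (Correctness of Substitution).** *Let $S$ be Skolemized. For every $\sigma:\Psi\to\Phi$ and every $S$-type $A$ over $\Psi$, $\mathrm{Cocon}(\Sigma,S)$ proves*

$$(t:\lceil\Psi\vdash A\rceil)\Rightarrow q(t[\sigma])=(q\,t)[q\sigma].$$

*Proof.* Let $\sigma=(\rho,N_1,\dots,N_k)$. Its *rank* is the largest size of the skeleton of an entry $N_i$, or $0$ if there are no entries. We use external induction on the rank.

The substitution $\sigma$ is the renaming $\rho^{+k}$ followed by

$$(\mathsf{id},N_1)^{+(k-1)},\quad(\mathsf{id},N_2)^{+(k-2)},\quad\dots,\quad(\mathsf{id},N_k).$$

Its action at type $A$ is a further lift. By Lemma 4.4 and associativity, it is enough to consider

$$\tau=(\mathsf{id},n):(\psi,x{:}C)\to\psi,\qquad s=[q\,n/x],$$

and to prove $\tau^{+l}\Vdash s$ for every $l$. We may use the theorem for ranks smaller than the size of the skeleton of $C$.

*Step 1: correctness up to Skolem parameters.* Let $\pi=\tau^{+\kappa}:(\psi,x,\kappa)\to(\psi,\kappa)$. For each $k=k_j^b$ in $\kappa$, choose a fresh code variable $\dot k$ with the skeleton of $C_j$. Let $\varepsilon$ be the substitution of codes $k\mapsto\lambda\Xi_j.\dot k$. It deletes the parameter arguments of the heads in $\kappa$. Write $|X|$ for the number of heads in $X$.

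Let $B_l(r)$ be the following statement. For every extension of $\psi,x,\kappa$ by $l$ declarations, and every $m$ over it with $|\varepsilon(q\,m)|<r$,

$$\varepsilon\big(q(m[\pi^{+l}])\big)=\varepsilon\big((q\,m)[s]\big).$$

First, $B_l(r)$ implies $B_{l+1}(r)$. To see this, let $z:C_j[\vec p]$ be the last declaration, and collapse it into $\kappa$. By Lemma 4.3,

$$\varepsilon(q(m[c^b]))=\varepsilon(q\,m)[\dot k_j^b/z].$$

This code has the same size as $\varepsilon(q\,m)$, so $B_l(r)$ applies to $m[c^b]$. Hence

$$
\begin{aligned}
\varepsilon(q(m[\pi^{+(l+1)}]))[\dot k_j^b/z]
&=\varepsilon(q(m[c^b][\pi^{+l}])) &&\text{by Lemma 4.3 and (1)}\\
&=\varepsilon(q(m[c^b])[s]) &&\text{by }B_l(r)\\
&=\varepsilon((q\,m)[s])[\dot k_j^b/z] &&\text{by Lemma 4.3.}
\end{aligned}
$$

Separation gives $B_{l+1}(r)$.

Now we prove $B_0(r)$ by internal induction on $r$. The case $r=0$ is vacuous. Assume $B_0(r)$, and hence $B_l(r)$ for $l\le L$. Let $m=h\,\vec t$ with $|\varepsilon(q\,m)|\le r$. Every argument that $\varepsilon$ does not delete is smaller than $m$, and so satisfies

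$$\varepsilon(q(t_i[\pi]))=\varepsilon((q\,t_i)[s]). \tag{2}$$

*Case.* $h$ is not $x$. As in Lemma 4.2, the head is unchanged on both sides. If it lies in $\kappa$, its parameter arguments are deleted on both sides. Equation (2) handles the other arguments.

*Case.* $h$ is $x$. View $n$ as an atomic box over $\psi$ extended by the argument types of $C$. Then $m[\pi]\equiv n[\mathsf{wk},\vec t[\pi]]$. This substitution has smaller rank, so

$$q(m[\pi])=(q\,n)\cdot q(\vec t[\pi]).$$

By the definition of hereditary substitution, $(q\,m)[s]=(q\,n)\cdot(q\vec t\,)[s]$. No variable of $\kappa$ occurs in $q\,n$, so $\varepsilon$ commutes with application of $q\,n$. Equation (2) finishes the case.

*Step 2: the substitution $\tau$.* For $m$ over $\psi,x$ we have $m[w][\pi]\equiv m[\tau][w]$. Apply Step 1 to $m[w]$. By Lemma 4.4, the two codes being compared are $q(m[\tau])$ and $(q\,m)[s]$. Neither mentions $\kappa$, so $\varepsilon$ fixes both. Thus $\tau\Vdash s$.

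*Step 3: its lifts.* Step 2 holds for all $\psi$ and $n$. It therefore holds for

$$\tau'=(\mathsf{id},n[w]):(\psi,\kappa,x)\to(\psi,\kappa),$$

and Lemma 4.4 gives $q(n[w])=q\,n$. Since $\tau'$ keeps the stock, Lemma 4.1 with $d=\infty$ gives $\tau'^{+l}\Vdash s$. Let $R$ and $R'$ be the renamings that insert $\kappa$ after $\psi$ in the domain and range of $\tau^{+l}$. Then

$$m[\tau^{+l}][R']\equiv m[R][\tau'^{+l}],$$

and Lemma 4.4 yields $\tau^{+l}\Vdash s$. ∎

## 5 Adequacy inside the Theory

We still assume that $S$ is Skolemized.

For an LF term $M$, define $M^\sharp$ by interpreting its constructs on codes. Variables are $\eta$-expanded, constants and abstractions are kept, and

$$(M\,N)^\sharp=M^\sharp\cdot N^\sharp,\qquad(\lfloor t\rfloor_\sigma)^\sharp=(q\,t)[\sigma^\sharp].$$

Substitutions, types and contexts are treated componentwise, with $\psi^\sharp=q\psi$.

**Lemma 5.1 (Compositionality).** *For every LF term $M$ over $\Phi$, we have $q\lceil\Phi\vdash M\rceil=M^\sharp$.*

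*Proof.* Use external induction on $M$. Constants and abstractions follow from the definition of $q$. For a variable, use $\eta$ and an external induction on its skeleton. An application $M\,N$ is the box of $M$, with its first binder opened, under the substitution $(\mathsf{id},N)$. This case and the case of unboxing follow from Theorem 4.5. ∎

In particular, if boxes $\vec t$ instantiate the variables of a pure $S$-type $E$, then

$$q(E[\vec t\,])=E[q\vec t\,]. \tag{3}$$

**Theorem 5.2 (Internal Adequacy).** *Let $S$ be Skolemized. For every $S$-context $\Psi$ and $S$-type $A$ over it, $\mathrm{Cocon}(\Sigma,S)$ proves the following.*

1. *If $t:\lceil\Psi\vdash A\rceil$, then $q\Psi\vdash q\,t\Leftarrow qA$.*
2. *Quotation is injective on $\mathsf{Tm}(\Psi)$ and on $\lceil\Psi\vdash A\rceil$.*
3. *Every code with an atomic type in $q\Psi$ quotes an element of $\mathsf{Tm}(\Psi)$. Every code of type $qA$ in $q\Psi$ quotes an element of $\lceil\Psi\vdash A\rceil$.*
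4. *The contexts $q\psi$ are exactly the lists of well-typed instances of the patterns of $S$.*

Cocon cannot return contexts, so the existence claim in (4) is read as an elimination principle. For such a list $G$ and any type $Z$, an element of $(\psi:S)\Rightarrow q\psi=G\Rightarrow Z$ yields an element of $Z$.

*Proof.* By opening binders, we may assume that $A$ is atomic.

(1) By induction on variables and Lemma 4.4, the entry of $q\psi$ at position $q\,v$ is the code of the type of $v$. Now use induction on terms. For $h\,\vec t$, the induction hypothesis types each $q\,t_i$ by the code of the type of $t_i$. By equation (3), these are the premises of the typing rule for codes, and its conclusion is the required judgment.

(2) Variables with the same position are equal in $\mathsf{Var}(\psi)$, by induction on $\psi$ and Lemma 3.2. For terms, use induction on the size of their common code, for all contexts at once. Write the terms as $h\,\vec t$ and $h'\,\vec t'$. Their heads are equal, so we may identify them.

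The first arguments now have the same type. By the induction hypothesis, they are equal as elements of $\mathsf{Tm}$ over the extended context. By UIP, they are equal in their common box type. After we eliminate this equality, the second arguments have the same type, and we continue. The same use of UIP gives injectivity on $\lceil\Psi\vdash A\rceil$.

(3) For a given code $X$, the first assertion implies the second. Suppose $X$ has type $qA$ and quotes a term of type $A'$. By (1), $X$ also has type $qA'$. The typing rule determines the type of an atomic code, so $qA=qA'$. Applying (2) to the indices, one after another, lets us transport the term to $A$.

We prove the first assertion by induction on $X=h\,\vec X$, for all contexts at once. If $h$ is a position, induction on the context gives a variable at that position, and its type is as in (1). Suppose that boxes $t_1,\dots,t_{i-1}$ with codes $X_1,\dots,X_{i-1}$ have been found. By equation (3), the type of $X_i$ is the code of the type required for the next argument. The induction hypothesis and the previous paragraph provide $t_i$. Then $h\,\vec t$ has code $X$.

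(4) In one direction, use induction on $\psi$ and apply (1) to the parameters. In the other, use induction on the list and apply (3) to the parameters. Equation (3) identifies the resulting declarations. ∎

Theorems 4.5 and 5.2 together prove Theorem A.

Call a statement *elementary* if it is built by the propositional connectives, universal quantification over $\psi:S$, and both quantifiers over box types $\lceil\Psi\vdash A\rceil$. Its atoms are equations between boxes and arithmetical predicates of their codes. Only variables may be unboxed in it.

The *first-order counterpart* $\varphi^\sharp$ of such a statement quantifies over well-typed codes instead, and replaces each LF term $M$ by $M^\sharp$. It is a statement of arithmetic.

**Corollary 5.3 (Completeness Relative to First-Order Syntax).** *If $S$ is Skolemized, $\mathrm{Cocon}(\Sigma,S)$ proves $\varphi\Leftrightarrow\varphi^\sharp$ for every closed elementary $\varphi$. In particular, it proves $\varphi$ whenever its computation layer proves $\varphi^\sharp$.*

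*Proof.* Generalize to open statements by quoting their free variables, and use external induction on $\varphi$. The atoms follow from Lemma 5.1 and Theorem 5.2(2). The quantifiers follow from parts (1), (3) and (4). ∎

**Corollary 5.4 (First-Class Substitutions).** *If $S$ is Skolemized, one can define a type $\mathsf{Sub}(\psi,\phi)$ and an action*

$$\mathsf{Tm}(\psi)\Rightarrow\mathsf{Sub}(\psi,\phi)\Rightarrow\mathsf{Tm}(\phi).$$

*The identity and composition laws hold propositionally, and every built-in substitution provably acts as an element of $\mathsf{Sub}$.*

*Proof.* Let $\mathsf{Sub}(\psi,\phi)$ consist of the well-typed substitutions of codes from $q\psi$ to $q\phi$. Send $m$ and $s$ to the term with code $(q\,m)[s]$, which exists by Theorem 5.2. The laws follow from those for codes, by injectivity. Theorem 4.5 shows that $q\sigma$ acts as $\sigma$. ∎

## 6 A Model in Which Weakening Changes Size

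We now take $\Sigma_{\mathsf{nd}}$ and the schema $S_{\mathsf{hyp}}$ with the single pattern $A{:}\mathsf o\vdash\mathsf{pf}\,A$. A Cocon derivation pushes substitutions under only boundedly many explicit binders. We build a model whose substitution laws are correct up to any chosen bound $n\ge1$.

### 6.1 Twisted Derivations

Write $a_i$ for the $i$-th atom, $\supset$ for `imp`, and juxtaposition for `impe`. Let $T(G;A)$ be the set of ordinary derivations of a closed formula $A$ from a list $G$ of closed formulas. In this section $d[s]$ denotes ordinary substitution of derivations.

Let $x$ be a new hypothesis of $a_0\supset a_0$. Given $P_0\in T(G;a_0)$ and $P_i\in T(G;a_{i-1}\supset a_i)$ for $1\le i\le n$, the following derivations are the *short chain* and the *long chain*:

$$P_n(\cdots(P_1(x\,P_0))\cdots),\qquad P_n(\cdots(P_1(x\,(x\,P_0)))\cdots).$$

Define $\theta$ on each set $T(G,A;B)$, with $x$ the last hypothesis. It exchanges the short and long chains with the same $\vec P$, and it fixes every other derivation. Thus $\theta$ is an involution, and it preserves the number of introduction rules.

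**Lemma 6.1 (Properties of Chains).**

1. *For $s:G\to H$, a derivation $d$ over $G,x$ is a chain exactly when $d[s]$ is. Moreover, $\theta(d[s])=(\theta d)[s]$.*
2. *If $G$ has at most $n$ entries, there are no chains over $G,x$.*

*Proof.* (1) The substitution replaces leaves other than $x$ by derivations that do not contain $x$. It therefore changes neither the nodes whose subderivation contains $x$ nor the formulas at those nodes and their premises. These data determine whether a derivation is a short or a long chain.

(2) If a chain exists, then $G$ derives each of $a_0,\dots,a_n$. Make an atom true exactly when it is the final conclusion of a formula in $G$. All formulas of $G$ are then true, so all of $a_0,\dots,a_n$ are true. Hence $G$ has at least $n+1$ entries. ∎

Call $G$ *marked* if its first entry is $a_{n+1}$. Define a twisted introduction rule by

$$
\mathsf{impi}^G(d)=\begin{cases}\mathsf{impi}(\theta d)&\text{if $G$ is marked},\\ \mathsf{impi}(d)&\text{otherwise.}\end{cases}
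$$

**Lemma 6.2 (Twisted Introduction).**

1. *Let $s:G\to H$. Suppose $G$ has at most $n$ entries, or $G$ and $H$ are both marked, or neither is marked. Then $\mathsf{impi}^G(d)[s]=\mathsf{impi}^H(d[s])$.*
2. *The sets $T(G;A)$ are freely generated by hypotheses, $\mathsf{impe}$ and the operations $\mathsf{impi}^G$.*

*Proof.* (1) If $G$ has at most $n$ entries, Lemma 6.1 shows that $\theta$ fixes both $d$ and $d[s]$. Otherwise both sides use the same clause of the definition, and Lemma 6.1(1) applies.

(2) Since $\theta$ is bijective, every derivation has exactly one decomposition by these constructors. Passing to a component lexicographically decreases the pair consisting of the number of introductions and the number of nodes. ∎

### 6.2 Interpretation

We use the standard partial interpretation of annotated syntax in sets [7], with Grothendieck universes. The LF layer is interpreted as follows.

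- Contexts denote lists of closed formulas.
- Terms whose type ends in $\mathsf o$ or $\mathsf{nat}$ denote closed formulas or numerals. Substitution acts trivially on them.
- Over a context with value $G$, terms and boxes of type $\mathsf{pf}\,A_1\to\dots\to\mathsf{pf}\,A_l\to\mathsf{pf}\,B$ denote elements of $T(G,A_1,\dots,A_l;B)$. Variables denote hypotheses.
- Abstraction and boxing do not change the value. Application and unboxing denote ordinary substitution.
- Over a context with value $G$, the constant `impi` denotes $\mathsf{impi}^G$. All other constants have their ordinary meaning.

The recursors on contexts and variables denote ordinary recursion on lists and positions. The term recursor denotes the recursion given by Lemma 6.2(2), together with ordinary recursion on formulas and numerals.

Each clause depends only on the values of its components and its context. The interpretation therefore commutes with substitution for computation variables, including context variables. It commutes with LF substitution only within a bound.

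The *depth* of an LF term or substitution is its maximal nesting of LF abstractions, not counting those inside embedded computations.

**Lemma 6.3 (Bounded LF Substitution).** *Let $\sigma:\Psi\to\Phi$, and let $M$ be an LF term over $\Psi$. Suppose that*

$$\max(\mathrm{width}\,\Psi,\mathrm{width}\,\Phi)+\mathrm{depth}\,M+\mathrm{depth}\,\sigma\le n.$$

*Then $[\![\,[\sigma]M\,]\!]=[\![M]\!]\big[[\![\sigma]\!]\big]$ under every valuation for which the right side is defined.*

*Proof.* Use induction on $M$, first for renamings and then for arbitrary $\sigma$.

*Case.* $M$ is a variable, an application, an unboxing, or an application of a constant other than `impi`. The claim follows from the induction hypothesis and the laws of ordinary substitution.

*Case.* $M=\lambda z.N$. The widths increase by one and the depth decreases by one, so the induction hypothesis applies to $N$ and $\sigma^+$. We also need $[\![\sigma^+]\!]$ to be the lift of $[\![\sigma]\!]$. This is immediate for a renaming. In general, it follows by applying the result for renamings to the weakening of each entry of $\sigma$. These instances satisfy the bound.

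*Case.* $M$ is an application of `impi`. Let $G$ and $H$ be the values of $\Psi$ and $\Phi$. If $\Psi$ has no context variable, or its context variable denotes the empty list, then $G$ has at most $n$ entries.

Otherwise $\Psi$ begins with a variable $\psi$ whose value is nonempty. Every substitution with such a domain begins with a weakening, so $\Phi$ begins with $\psi$ too. Then $G$ and $H$ have the same first entry. In both situations Lemma 6.2(1) applies. ∎

Let $\mathsf{size}$ be the function, defined by the term recursor, that counts hypotheses and rule applications in a derivation.

**Theorem 6.4 (Unprovability of Size-Preserving Weakening).** *In $\mathrm{Cocon}(\Sigma_{\mathsf{nd}},S_{\mathsf{hyp}})$, the following type has no closed inhabitant:*

$$(A,B:\lceil\,\vdash\mathsf o\rceil)\Rightarrow(m:\lceil\,\vdash\mathsf{pf}\,A\rceil)\Rightarrow\mathsf{size}\,\lceil u{:}\mathsf{pf}\,B\vdash\lfloor m\rfloor_\cdot\rceil=\mathsf{size}\,m .$$

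*The same holds for height. Both claims persist if function extensionality and excluded middle are added.*

*Proof.* Suppose a derivation $\mathcal D$ provides an inhabitant. Choose $n$ larger than three times the length of every judgment in $\mathcal D$. Every judgment of $\mathcal D$ is then valid in the model, by induction on $\mathcal D$:

- The ordinary rules of the computation layer, UIP and the optional axioms are valid in sets.
- The rules for the recursors hold by construction.
- The $\eta$-law for boxes and the equations for $\mathsf{wk}$ hold for ordinary substitution.
- LF $\beta$, LF $\eta$ and the equation for unboxing a box follow from Lemma 6.3. Its bound holds by the choice of $n$.
- The remaining LF rules follow directly from the clauses of the interpretation. The values of LF types depend only on formulas, on which substitution acts trivially.

Now let $m$ denote the ordinary closed derivation that introduces

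$$p_0:a_0,\quad p_1:a_0\supset a_1,\quad\dots,\quad p_n:a_{n-1}\supset a_n,\quad x:a_0\supset a_0,$$

and ends in the short chain $p_n(\cdots(p_1(x\,p_0))\cdots)$. Let $B$ denote $a_{n+1}$.

When the recursor starts in the empty context, it visits only unmarked contexts. So $\mathsf{size}\,m$ is the ordinary size of $m$.

When it starts in the context $u:B$, it visits only marked contexts. The bodies of the first $n+1$ introductions are themselves introductions, so $\theta$ fixes them. At the last introduction, the recursor sees the long chain. The size it computes is therefore larger by two, and the height is larger by one. This contradicts the validity of the conclusion of $\mathcal D$. ∎

This proves Theorem B. The measure in Lemma 6.2(2) is invariant under renaming. The model therefore also supports recursive calls on renamed subterms, so admitting the recursion used in the appendix of [15] does not close the gap.

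## 7 Related Work

**Adequacy.** Adequacy theorems go back to Harper, Honsell and Plotkin [5], and their formulation by canonical forms to [6, 19]. They have been mechanized by treating LF or the simply typed $\lambda$-calculus as an object language in another system [2, 18]. There, substitution is a defined function and one can quantify over substitutions. The presheaf semantics of Hofmann [8] and of Hu, Pientka and Schöpp [9] justifies induction principles for HOAS in an intended model. Our question is whether those principles suffice to identify that model's substitution operation from within.

**Reasoning under binders.** The closest earlier work is Crary's method of explicit contexts [3]. It circumvents the lack of exchange in dependent contexts by translating the derivations of a given object language inside Twelf. Cave and Pientka [1] instead extend contextual type theory with first-class substitutions. Corollary 5.4 recovers such substitutions for Skolemized schemas, though with propositional rather than definitional laws. The single substitution calculus of Kaposi and Xie [11] has lifting as an operation on a sort of substitutions, which is precisely what Cocon lacks. Our schemas are a form of Schürmann's regular worlds [17], and our recursors follow Pientka and Abel [14].

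**Borrowed ideas.** Applying a new variable to the parameters in scope is Skolemization, or raising in the sense of Miller [12]. Lemma 6.1(1) rests on the decomposition of an abstraction into a fixed part and its maximal free expressions, familiar from Hughes's supercombinators [10]. Refuting a proof in a model that is sound only up to that proof's width is analogous to arguments about provability with finitely many variables [4, 13].

## 8 Conclusion

For Skolemized schemas, Cocon proves that its contextual objects and substitutions are those of LF. Nothing elementary is then lost by working with HOAS instead of first-order syntax. When contexts are confined to the ordinary hypotheses of natural deduction, even size-preserving weakening is unprovable. The choice of schema therefore affects what can be proved about closed derivations.

The independence result does not cover boxes over contexts outside the schema. Such boxes can express `impi` as a template with a function variable, which defeats our twisted constructor. Whether they suffice to prove weakening without a recursor of their own remains open.

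## Appendix: Examples

**Eliminating let-expressions.** The appendix of [15] considers the signature with `lam`, `app` and `letv`, and a function $\mathsf{trans}$ that replaces each let-expression by a redex. Its substitution lemma states that

$$\mathsf{trans}(m[\mathsf{id},v])=(\mathsf{trans}\,m)[\mathsf{id},\mathsf{trans}\,v].$$

The schema has no parameters, so it is Skolemized. Let $\mathsf{tr}$ be the same translation on codes. Term induction gives $q(\mathsf{trans}\,m)=\mathsf{tr}(q\,m)$. Ordinary induction on codes gives $\mathsf{tr}(X[Y/x])=(\mathsf{tr}\,X)[\mathsf{tr}\,Y/x]$. By Theorem 4.5, the two sides of the lemma have the same code, and by Theorem 5.2 they are equal. So the lemma follows from the structural recursors of Section 2.

**Weakening for natural deduction.** Extend $S_{\mathsf{hyp}}$ by the parameterless patterns $\mathsf o$ and $\Pi A{:}\mathsf o.\,\mathsf{pf}\,A$. The result is a Skolemized schema. Let $\mathsf{size}$ count a Skolem-headed derivation as one node. Term induction shows that $\mathsf{size}$ factors through $q$. The corresponding function on codes is invariant under weakening, so Lemma 4.4 proves the statement of Theorem 6.4 over this larger schema.

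## References

1. A. Cave and B. Pientka. First-class substitutions in contextual type theory. *LFMTP*, 2013.
2. J. Cheney, M. Norrish and R. Vestergaard. Formalizing adequacy: a case study for higher-order abstract syntax. *Journal of Automated Reasoning* 49, 2012.
3. K. Crary. Explicit contexts in LF. *LFMTP*, 2008.
4. R. Hirsch, I. Hodkinson and R. Maddux. Provability with finitely many variables. *Bulletin of Symbolic Logic* 8, 2002.
5. R. Harper, F. Honsell and G. Plotkin. A framework for defining logics. *Journal of the ACM* 40, 1993.
6. R. Harper and D. Licata. Mechanizing metatheory in a logical framework. *Journal of Functional Programming* 17, 2007.
7. M. Hofmann. Syntax and semantics of dependent types. In *Semantics and Logics of Computation*, 1997.
8. M. Hofmann. Semantical analysis of higher-order abstract syntax. *LICS*, 1999.
9. J. Z. S. Hu, B. Pientka and U. Schöpp. A category theoretic view of contextual types: from simple types to dependent types. arXiv:2206.02831, 2022.
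10. J. Hughes. Super-combinators: a new implementation method for applicative languages. *LFP*, 1982.
11. A. Kaposi and S. Xie. Type theory with single substitutions. *LFMTP*, 2025.
12. D. Miller. Unification under a mixed prefix. *Journal of Symbolic Computation* 14, 1992.
13. J. D. Monk. Provability with finitely many variables. *Proceedings of the AMS* 27, 1971.
14. B. Pientka and A. Abel. Well-founded recursion over contextual objects. *TLCA*, 2015.
15. B. Pientka, A. Abel, F. Ferreira, D. Thibodeau and R. Zucchini. Cocon: computation in contextual type theory. arXiv preprint, 2019.
16. B. Pientka, D. Thibodeau, A. Abel, F. Ferreira and R. Zucchini. A type theory for defining logics and proofs. *LICS*, 2019. arXiv:1905.02617.
17. C. Schürmann. *Automating the Meta Theory of Deductive Systems*. PhD thesis, Carnegie Mellon University, 2000.
18. C. Urban, J. Cheney and S. Berghofer. Mechanizing the metatheory of LF. *ACM Transactions on Computational Logic* 12, 2011.
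19. K. Watkins, I. Cervesato, F. Pfenning and D. Walker. A concurrent logical framework I: judgments and properties. Technical Report CMU-CS-02-101, 2002.
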